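# Stability of the Supermarket Model with Routing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moyal and Perry showed that routing errors can destabilize $s$ parallel servers at a traffic intensity $\rho<1$, even if the dispatcher never overlooks an idle server. We study how large this effect becomes when the dispatcher detects idleness only among the $d$ servers that it samples. Arrivals are Poisson, the servers are identical and exponential, and $d$ is fixed.

If a job that samples no idle server joins the $i$th shortest sampled queue with a fixed probability, then the critical traffic intensity converges, as $s\to\infty$, to the *$d$th root* of its limit without idleness detection. The smallest such limit is $d^{-1/d}$, attained by joining the longest sampled queue. For $d=2$ no pattern of errors is worse, but for every $d\ge3$ we construct time-varying errors that are strictly worse. In the other direction, for large $s$ no pattern of errors causes instability when $\rho\le\max\{2/3,(4d)^{-1/d}\}$. The worst-case fraction of capacity lost in a large system is therefore $(\ln d+O(1))/d$, and its maximum over $d$ lies between $0.306$ and $1/3$.

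## 1. Introduction

We study $s$ unit-rate exponential servers, each with its own unbounded queue, that share a Poisson stream of jobs of rate $\lambda=s\rho$. Under the power-of-$d$ policy PW($d$), a job inspects $d$ randomly chosen servers and joins the shortest of their queues. This system is known as the supermarket model [12, 16], and it is stable for every $\rho<1$. We ask what remains of this property when the $d$ queues are compared incorrectly.

### 1.1. Motivation and Goals

Moyal and Perry [14] model errors by sending a job to the $i$th shortest queue with probability $p_i$. Since an idle server is easy to recognize, they also consider *non-idling* policies, which err only when all $s$ servers are busy. Their Theorem 2 states that the non-idling policy that picks the second-shortest queue with probability $p$, and otherwise the shortest, is unstable when

$$\rho\ \ge\ V_{\rm cr}(p):=\frac{s-1}{2s}\Big(1+\sqrt{1+\tfrac{4}{p(s-1)}}\Big).\tag{1}$$

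The loss of capacity exhibited by (1) is less than $1/s$. One reading offered in [14] is that errors pose little threat to the stability of a large system.

A non-idling dispatcher must, however, monitor all $s$ servers, which is what PW($d$) is designed to avoid. We keep the premise that idleness is always recognized, but apply it only to the servers that are inspected. We call such a policy **locally non-idling**. The model of [14] is the case $d=s$. For fixed $d$ we prove three results.

- **A root law (Theorem 1).** Suppose that the rank of the chosen queue in the sample has a fixed distribution. The critical value of $\rho$ is $\kappa^{-1}+O(1/s)$ without idleness detection and $\kappa^{-1/d}+O(1/s)$ with it, for an explicit $\kappa\in[1,d]$.
- **A lower bound for arbitrary errors (Theorem 2).** If $s$ is large enough, depending on $d$, then every locally non-idling policy is stable for $\rho\le\max\{2/3,(4d)^{-1/d}\}$.
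- **Always choosing the longest queue is not the worst error (Theorem 3).** For $d\ge3$ and large $s$, a policy that favors one server and otherwise alternates between correct and incorrect periods is unstable at a fixed $\rho<d^{-1/d}$.

Thus the instability found in [14] can cost more than 30% of the capacity of an arbitrarily large system, but for fixed $d$ and large $s$ it cannot cost more than a third. For $d=2$ we find the exact stability regions for every $s$.

### 1.2. Background: Why a Root Appears

The following heuristic explains Theorem 1. In a stable system, $s\rho$ servers are busy on average. If this number were constant, jobs that sample no idle server would arrive at rate about $s\rho^{d+1}$. They are routed among the $s\rho$ busy servers with no help from idleness detection. The busy servers thus resemble an unprotected system with traffic intensity $\rho^d$.

Two things stand in the way of a proof. Instability may be confined to a single queue, which a mean-field limit does not see. Also, the number of busy servers need not be nearly constant. We prove that it is concentrated when the errors have a fixed distribution, even if some queues are infinite. The example in Theorem 3 works by destroying this concentration.

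### 1.3. Notation

We write $[\![a,b]\!]=\mathbb Z\cap[a,b]$ and $(n)_j=n(n-1)\cdots(n-j+1)$. For a vector $x$ of queue lengths, which include jobs in service, $|x|$ is its sum and $N=N(x)$ is the number of nonzero coordinates. The fraction of coordinates that are at least $k$ is $z_k=z_k(x)$. The generator of the Markov chain under discussion is $\mathcal A$. Throughout, $2\le d\le s$ and $0<\rho<1$.

### 1.4. Organization

Section 2 discusses earlier work, and Section 3 defines the policies. Section 4 treats errors with a fixed distribution, and Section 5 treats arbitrary errors. Section 6 is a summary. Two routine lemmas are proved in Appendix A.

## 2. Related Literature

*Rank-based routing.* The closest work is [14]. In addition to (1), it proves stability for all $\rho<1$ when the rank of the chosen queue is stochastically no larger than uniform. Moyal [13] had earlier studied a non-idling rule based on workload ranks. Luo and Zubeldia [11] give a partial-sum stability condition for heterogeneous discrete-time systems, which is exact under an additional assumption. Their policies depend only on the ordering of the queues, and so cannot single out idle servers.

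*Errors in sampled comparisons.* Bhambay, Mukhopadhyay and Vasantam [3] study PW(2) with comparison errors. They show that the stability region shrinks when the longer queue is chosen with a fixed probability greater than $1/2$. That error model does not exempt idle servers. Los and Sauerwald [8] consider random and adversarial comparison errors for balls and bins. Part (i) of Theorem 1 is close to the results of [3, 11, 14] and is included only for comparison. To our knowledge, part (ii) and Theorems 2 and 3 are new.

*Priority to idle servers.* Join-Idle-Queue [9] routes uniformly when no idle server is known. Foss and Stolyar [6, §6.2] allow this fallback to be biased, provided that it could not overload any server. Policies that favor idle servers within a sample are designed for heterogeneous systems in [1, 7]. Our concern is with fallbacks that would be unstable if used alone.

*Methods.* Deciding stability from systems in which some queues are infinite is a classical approach [4, 5]. It also underlies the splitting into front and back servers in [13, 14], whose comparison with a loss system inspired Proposition 2. Coupling by ranks appears in [15]. Luczak and McDiarmid [10] obtain concentration for the supermarket model by following two copies that differ by one job. Lemma 2 combines that idea with the semigroup formula for the variance [2], in a way that needs no estimate of the coalescence time.

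## 3. The Model

Each arriving job samples $d$ distinct servers uniformly at random and must join one of them. It stays at that server until it has been served.

**Definition 1.** Let $\mathbf q=(q_1,\dots,q_d)$ be a probability vector. Under the *plain $\mathbf q$-allocation policy*, a job joins the $i$th shortest sampled queue with probability $q_i$, with ties broken at random. Under the *locally non-idling $\mathbf q$-allocation policy*, it joins an idle sampled server if there is one, and otherwise follows the plain rule.

The plain policy is a $\mathbf p$-allocation policy in the sense of [14]. Both versions reduce to PW($d$) when $q_1=1$.

**Definition 2.** A general *locally non-idling policy* is any rule that selects an idle sampled server whenever there is one. Subject to this, the choice within the sample may be randomized. It may depend on the sample, on the whole vector of queue lengths, and on an *environment*, which is a finite irreducible Markov chain independent of arrivals, samples and services.

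### 3.1. The Stability Regions

The queue lengths and the environment form a Markov chain with bounded rates. The system can empty from every state, so this chain has exactly one closed communicating class. We call the system *stable* if that class is positive recurrent, or equivalently if a stationary law exists. The capacity that is guaranteed against all errors is

$$V^*(s,d):=\sup\{r\le 1:\ \text{every locally non-idling policy is stable for all }\rho<r\}.$$

We often use the following *flow balance*. If a $\mathbb Z_+$-valued function of the state changes by at most one at each transition, then its mean rates of increase and decrease agree under any stationary law. This follows by summing the balance equations across its levels, and it needs no moment assumption. Applied to $|x|$, it gives $\mathbb E N=\lambda$ in every stable system.

## 4. Errors with a Fixed Distribution

Let $\bar q_m=q_{d-m+1}+\dots+q_d$ be the probability of choosing one of the $m$ longest sampled queues. Define

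$$g(u):=\sum_{m=1}^d\bar q_m\binom dm u^{m-1}(1-u)^{d-m},\qquad \kappa:=\max_{0\le u\le1}g(u).$$

For large $s$, the plain policy chooses one of the $us$ longest queues with probability about $ug(u)$. Since $g(1)=1$ and $ug(u)\le1-(1-u)^d\le du$, we have $1\le\kappa\le d$.

### 4.1. Preliminary

In this section we list the queues in decreasing order and allow them to be infinite. Let $\mathcal X$ be the compact space of vectors $x_1\ge\dots\ge x_s$ with entries in $\mathbb Z_+\cup\{\infty\}$. Let $\mathcal X_k$ be the set of those with exactly $k$ infinite entries. The chain is driven by the following events, and the vector is sorted after each of them.

- At rate $1$ for each position $i$, the entry $x_i$ is replaced by $(x_i-1)^+$.
- At rate $\lambda$, a uniform $d$-subset of $[\![1,s]\!]$ is drawn. Let $J$ be its largest element, and let $I$ be its $i$th largest element with probability $q_i$. The plain policy adds a job at position $I$. The locally non-idling policy adds it at $J$ if $x_J=0$, and at $I$ otherwise.

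With $\infty\pm1=\infty$, each event is a continuous map of $\mathcal X$ that preserves every $\mathcal X_k$. The actual system is the chain on $\mathcal X_0$.

Let $\Lambda_k(x)$ be the rate at which jobs are added at positions $1,\dots,k$, and put

$$R_k(n):=\lambda\binom sd^{-1}\sum_{m=1}^d\bar q_m\binom km\binom{n-k}{d-m},\qquad 1\le k\le n\le s.$$

Under the plain policy, $\Lambda_k=R_k(s)$. Under the locally non-idling policy, $\Lambda_k=R_k(N)$ whenever $N\ge k$, because the whole sample must then be busy for a job to be added at one of these positions.

**Lemma 1.** *The following hold for either version of the $\mathbf q$-allocation policy.*

*(a) If the system is stable, its stationary law satisfies $\mathbb E\Lambda_k\le k$ for all $k$.*

*(b) If it is unstable, there are an integer $k\in[1,\lambda]$ and a stationary law on $\mathcal X_k$ under which $\mathbb EN\le\lambda$ and $\mathbb E\Lambda_k\ge k$.*

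*Proof.* The sum of the $k$ longest queues increases at rate at least $\Lambda_k$ and decreases at rate at most $k$. Flow balance gives (a).

For (b), start the queue process $Q$ from the empty state. Then

$$\int_0^T\big(\lambda-\mathbb EN(Q(t))\big)\,dt=\mathbb E|Q(T)|\ge0.$$

The chain is Feller and $\mathcal X$ is compact, so its time-averaged laws converge along a subsequence to a stationary law $\pi$ on $\mathcal X$. As $N$ is continuous, $\mathbb E_\pi N\le\lambda$.

Each $\mathcal X_k$ is invariant, so $\pi$ is a mixture of stationary laws on these sets. By instability, $\mathcal X_0$ has weight zero. Hence a stationary law on some $\mathcal X_k$ with $k\ge1$ satisfies $k\le\mathbb EN\le\lambda$. Flow balance for the total of the finite queues reads $\lambda-\mathbb E\Lambda_k=\mathbb EN-k$, and therefore $\mathbb E\Lambda_k\ge k$. ∎

The next lemma is the main step. Its bound does not deteriorate when the finite queues are close to instability.

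**Lemma 2.** *Under the locally non-idling $\mathbf q$-allocation policy, every stationary law $\pi$ on $\mathcal X_k$, $0\le k<s$, satisfies*

$$\operatorname{Var}_\pi N\le\mathbb E_\pi N-k.$$

*Proof.* Let $f_t(x)=\mathbb E_xN(Q(t))$, and let $c(x,y)$ be the jump rates. From $\mathbb E_\pi\mathcal A(f_t^2)=0$ we get

$$\frac{d}{dt}\mathbb E_\pi f_t^2=2\,\mathbb E_\pi[f_t\,\mathcal Af_t]=-\sum_{x\ne y}\pi(x)c(x,y)\big(f_t(y)-f_t(x)\big)^2.$$

All finite queues can empty from any state. Thus $\pi$ is carried by one positive recurrent class, on which $f_t\to\mathbb E_\pi N$. Integrating,

$$\operatorname{Var}_\pi N=\sum_{x\neq y}\pi(x)c(x,y)\int_0^\infty\big(f_t(y)-f_t(x)\big)^2dt.\tag{2}$$

By flow balance, the mean total jump rate is $2(\mathbb E_\pi N-k)$. It therefore suffices to bound each integral in (2) by $1/2$.

The two ends of a jump differ by one job, so we may name them so that $x\le y$ coordinatewise. Run copies $X$ and $Y$ from $x$ and $y$ with the same events. We claim that $X\le Y$ at all times, and that the difference between the totals of their finite queues never increases.

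Sorting preserves the coordinatewise order. A service event preserves it too, and removes a job from $Y$ whenever it removes one from $X$. An arrival uses the same position in both copies unless $X_J=0<Y_J$. In that case a finite queue of $X$ gains a job, and $X+e_J\le Y\le Y+e_I$, where $e_i$ is the $i$th unit vector. This proves the claim.

Until the copies meet, we therefore have $Y=X+e_i$ for some position $i$, which may change with time. The difference $N(Y)-N(X)$ equals $1$ if $X_i=0$, and $0$ otherwise. When it equals $1$, a service event at position $i$ makes the copies meet.

Put $S(t)=\mathbb P(X(t)\ne Y(t))$ and $h(t)=f_t(y)-f_t(x)$. We have shown that $0\le h\le S$ and $h\le-S'$. Consequently

$$\int_0^\infty h^2\,dt\le-\int_0^\infty SS'\,dt\le\frac12.\qquad∎$$

### 4.2. The Root Law

**Theorem 1.** *For each $d$ and $\mathbf q$ there is a constant $C$ such that the following hold for all $s\ge d$.*

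*(i) The plain $\mathbf q$-allocation policy is stable if $\kappa\rho<1-C/s$, and unstable if $\kappa\rho>1+C/s$.*

*(ii) The locally non-idling $\mathbf q$-allocation policy is stable if $\kappa\rho^d<1-C/s$, and unstable if $\kappa\rho^d>1+C/s$.*

*Proof.* All implied constants depend only on $d$ and $\mathbf q$. The function $\psi(y,z):=z^{d-1}g(y/z)$ is a polynomial in $(y,z)$. Uniformly in $1\le k\le n\le s$,

$$\frac{R_k(n)}k=\rho\sum_{m=1}^d\bar q_m\binom dm\frac{(k-1)_{m-1}(n-k)_{d-m}}{(s-1)_{d-1}}=\rho\,\psi\Big(\frac ks,\frac ns\Big)+O(1/s).\tag{3}$$

We first prove (ii). Under any of the stationary laws in Lemma 2, $\operatorname{Var}(N/s)\le1/s$. Taylor's formula then gives, uniformly in $y\in[0,1]$,

$$\mathbb E\,\psi(y,N/s)=\psi(y,\mathbb EN/s)+O(1/s).\tag{4}$$

Suppose the system is unstable, and take $k$ and the law from Lemma 1(b). Then $N\ge k$ surely, and $z:=\mathbb EN/s$ lies in $[k/s,\rho]$. By (3) and (4),

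$$1\le\rho\,\psi(k/s,z)+O(1/s)\le\kappa\rho z^{d-1}+O(1/s)\le\kappa\rho^d+O(1/s).$$

Suppose next that the system is stable and $\kappa\rho^d>1$. Then $\rho>d^{-1/d}$. Also $\kappa>g(1)$, so $g$ attains its maximum at some $u<1$. Let $k=\lfloor u\lambda\rfloor+1$. Since $\mathbb EN=\lambda$, Lemma 2 and Chebyshev's inequality give

$$\mathbb P(N<k)\le\frac1{(1-u)^2\lambda}=O(1/s).$$

Lemma 1(a), (3) and (4) now yield

$$1\ge\frac1k\,\mathbb E\big[R_k(N);\,N\ge k\big]=\rho\,\psi(u\rho,\rho)+O(1/s)=\kappa\rho^d+O(1/s).$$

This proves (ii). For the plain policy, (3) gives $\max_k\Lambda_k/k=\kappa\rho+O(1/s)$ in every state, so (i) follows from Lemma 1. ∎

We call $\kappa^{-1/d}$ the *limiting capacity* of the locally non-idling policy. It is less than $1$ whenever $\kappa^{-1}$ is. Detecting idleness within the sample thus reduces the limiting loss but never removes it.

**Corollary 1.** *Consider locally non-idling $\mathbf q$-allocation policies.*

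*(a) For $\mathbf q=(1-p,p,0,\dots,0)$, the limiting capacity is less than $1$ if and only if $p>1-1/d$.*

*(b) Among all $\mathbf q$ with error probability $1-q_1=\varepsilon$, the smallest limiting capacity is $\max\{1,\varepsilon d\}^{-1/d}$, which is at least $e^{-\varepsilon/e}$. It is attained by $\mathbf q=(1-\varepsilon,0,\dots,0,\varepsilon)$.*

*(c) The smallest limiting capacity over all $d$ and $\mathbf q$ is $3^{-1/3}\approx0.693$.*

*Proof.* (a) If $p\le1-1/d$, then $\bar q_m\le m/d$ for all $m$, and so $g\le1$. Otherwise $g'(1)=d-1-pd<0$, and so $\kappa>1$.

(b) Since $\bar q_m\le\varepsilon$ for $m<d$,

$$g(u)\le(1-\varepsilon)u^{d-1}+\varepsilon\sum_{j=0}^{d-1}(1-u)^j,$$

with equality for the stated $\mathbf q$. The right side is convex on $[0,1]$, with endpoint values $\varepsilon d$ and $1$. The lower bound follows from $\ln t\le t/e$.

(c) Take $\varepsilon=1$ and minimize $d^{-1/d}$ over the integers. ∎

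By (b), an arbitrarily small error probability $\varepsilon$ can cause a loss that does not vanish as $s\to\infty$, provided that $d>1/\varepsilon$. In particular, sampling more servers can reduce capacity.

### 4.3. Samples of Size Two

When $d=2$, the rate $R_k(n)$ is linear in $n$, and no approximation is needed.

**Proposition 1.** *Let $d=2$ and $\mathbf q=(1-p,p)$. For every $s\ge2$ and $\rho<1$, the locally non-idling policy is stable if and only if $2p\lambda(\lambda-1)<s(s-1)$.*

*Proof.* Here $R_k(n)/k=\lambda\,[k-1+2p(n-k)]/(s(s-1))$. If the system is unstable, Lemma 1(b) gives $1\le k\le\lambda$ with

$$s(s-1)\le\lambda\,[k-1+2p(\lambda-k)]\le\max\{1,2p\}\,\lambda(\lambda-1).$$

As $\lambda<s$, the maximum must equal $2p$, and the stated condition fails. If the system is stable, then $\mathbb P(N=0)>0$, and Lemma 1(a) with $k=1$ gives

$$s(s-1)\ge2p\lambda\,\mathbb E(N-1)^+>2p\lambda(\lambda-1)$$

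for $p>0$. For $p=0$ the condition is trivial. ∎

For $s=2$ the condition is $\rho<V_{\rm cr}(p)$, in agreement with (1).

## 5. Arbitrary Errors

We now allow every policy in Definition 2.

**Theorem 2.** *For each $d\ge2$ there is $s_0(d)$ such that every locally non-idling policy is stable whenever $s\ge s_0(d)$ and*

$$\rho\le\max\{2/3,\ (4d)^{-1/d}\}.$$

One might expect the best possible bound to be $d^{-1/d}$, the limiting capacity of joining the longest sampled queue. The following policy shows otherwise. Let the environment $\xi\in\{0,1\}$ change state at rate $1$. Under the *alternating policy*, a job joins a uniformly chosen idle sampled server if there is one. Failing that, it joins server number $1$ if that server is sampled. In all other cases it joins a shortest sampled queue when $\xi=0$, and a longest one when $\xi=1$.

**Theorem 3.** *For each $d\ge3$ there are $\delta_d>0$ and $s_1(d)$ such that the alternating policy is unstable whenever $s\ge s_1(d)$ and $\rho\ge d^{-1/d}-\delta_d$.*

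The proofs are in §5.2 and §5.3. Together the two theorems give the following.

**Corollary 2.** *For each $d\ge3$ and all sufficiently large $s$,*

$$\max\{2/3,\ (4d)^{-1/d}\}\ \le\ V^*(s,d)\ \le\ d^{-1/d}-\delta_d.$$

### 5.1. A Sufficient Condition for Stability

From now on the servers keep their labels. For $n\in[\![1,s]\!]$, put

$$b(n):=\frac{(n)_d}{(s)_d}\le\Big(\frac ns\Big)^d,\qquad a(n):=d\rho\,\frac{(n-1)_{d-1}}{(s-1)_{d-1}}\le d\rho\Big(\frac ns\Big)^{d-1}.$$

We use only two properties of a locally non-idling policy. First, $N$ increases at rate exactly $\lambda(1-b(N))$. Second, a given busy server receives jobs at rate at most $a(N)$, since it must be sampled together with $d-1$ other busy servers. The next lemma is proved in Appendix A.

**Lemma 3.** *Let $H(x)=\beta|x|+h(x)$, where $\beta\ge0$ and $h$ is bounded. Suppose that for some $\delta>0$,*

$$a(N)+\mathcal AH\le1-\delta\tag{5}$$

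*in every state with $|x|>s$. Then the system is stable.*

Taking $H=0$ shows that every policy is stable when $\rho<1/d$. To do better, let $\nu$ be the stationary law of the birth-and-death chain on $[\![1,s]\!]$ with birth rates $\lambda(1-b(n))$ and death rates $n-1$. This chain counts the busy servers when one server is permanently busy and jobs that sample no idle server are lost. Write $\bar n=\sum_n n\nu_n$ and $\bar a=\sum_n a(n)\nu_n$.

**Proposition 2.** *For any $s\ge d\ge2$, every locally non-idling policy is stable if*

$$d\rho-(d\rho-\bar a)\,\frac{s-\lambda}{s-\bar n}<1.\tag{6}$$

*Proof.* Let $\beta=(d\rho-\bar a)/(s-\bar n)>0$ and $\gamma(n)=a(n)-d\rho+\beta(s-n)$. The function $\gamma$ is convex and $\gamma(s)=0$, so $\{\gamma\le0\}$ is an interval ending at $s$. Moreover, $\gamma$ has mean zero under $\nu$. It follows that

$$\varphi(n):=\frac{\sum_{j\le n}\nu_j\gamma(j)}{\nu_n\,\lambda(1-b(n))}\ge0,\qquad1\le n<s.$$

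Set $\varphi(0)=\varphi(s)=0$. Detailed balance for $\nu$ gives

$$\lambda(1-b(n))\varphi(n)-(n-1)\varphi(n-1)=\gamma(n),\qquad 1\le n\le s.$$

Let $h(x)=-\sum_{j<N(x)}\varphi(j)$. If $|x|>s$, some server holds at least two jobs, so $N$ decreases at rate at most $N-1$. Since $\varphi\ge0$, we obtain $\mathcal Ah\le-\gamma(N)$. Hence $H=\beta|x|+h$ satisfies

$$a(N)+\mathcal AH\le a(N)+\beta(\lambda-N)-\gamma(N)=d\rho-\beta(s-\lambda).$$

By (6), Lemma 3 applies. ∎

**Corollary 3.** *For $d=2$ and every $s$, joining the longer of two busy queues is a worst locally non-idling policy, and*

$$V^*(s,2)=\frac{1+\sqrt{1+2s(s-1)}}{2s}.$$

*Proof.* The function $a$ is linear, so $\beta=2\rho/(s-1)$ and (6) becomes $2\lambda(\lambda-1)<s(s-1)$. This is the condition in Proposition 1 with $p=1$. ∎

### 5.2. Proof of Theorem 2

**The range $\rho\le2/3$.** Let $\ell=\ell(\rho)\in(0,1)$ solve $\ell=\rho(1-\ell^d)$, and put

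$$\Phi(\rho,\ell):=d\rho\,\ell^{d-1}\Big(\frac1{1-\ell}-\rho\Big).$$

The following numerical fact is checked in Appendix A.

**Lemma 4.** *If $d\ge2$ and $\rho\le2/3$, then $\Phi(\rho,\ell(\rho))<0.98$.*

We may assume $\rho\ge1/d$. Let $s\to\infty$ along any sequence on which the traffic intensities converge to some $\rho\in[1/d,2/3]$. The ratio $\nu_{n+1}/\nu_n=\lambda(1-b(n))/n$ is decreasing in $n$, and it tends to $\rho(1-z^d)/z$ when $n/s\to z$. This limit is greater than $1$ for $z<\ell$ and less than $1$ for $z>\ell$. Hence $n/s\to\ell$ in probability under $\nu$.

Using $\rho-\ell=\rho\ell^d$, we find that the left side of (6) tends to

$$d\rho\Big(1-\frac{(1-\ell^{d-1})(1-\rho)}{1-\ell}\Big)=\Phi(\rho,\ell)<0.98.$$

By compactness, (6) holds on all of $[1/d,2/3]$ once $s$ is large.

**The range $d\rho^d\le1/4$.** We compare the tail fractions $z_k$ with a geometric sequence $c_k$. The idea is that long queues can build up only when $z_1$ exceeds $\rho$ by a margin, and at such times the total population is falling.

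Let $\eta=1/(10d)$ and $B=d/\eta$. Fix $K\ge2$ with $2^{2-K}B\le1/6$, and put

$$c_1=\rho(1+\eta),\qquad c_k=2^{2-k}\rho\,c_1^d\quad(k\ge2).$$

Then $c_2\le\rho e^{1/10}/(4d)\le1$, so $\sum_{k\ge1}c_k=c_1+2c_2\le\rho\,(1+\frac2{3d})$. Therefore

$$d\rho\Big(\sum_{k\ge1}c_k\Big)^{d-1}\le\frac{e^{2/3}}4<\frac12.\tag{7}$$

For $k\in[\![1,K]\!]$, define

$$L_k:=\sum_{j<k}c_j+\sum_{j\ge k}z_j=\frac{|x|}s+\sum_{j<k}(c_j-z_j).$$

This function rises by $1/s$ when a job joins a queue of length at least $k-1$. It falls by $1/s$ when a job leaves a queue of length at least $k$. Thus $\mathcal AL_k\le D_k$, where

$$D_1=\rho-z_1,\qquad D_2=\rho z_1^d-z_2,\qquad D_k=d\rho z_1^{d-1}z_{k-1}-z_k\quad(k\ge3).$$

Set $U_k=d\rho z_1^{d-1}+BD_k$. We claim that

$$L_k=\max_{j\le K}L_j\quad\Longrightarrow\quad U_k\le2/3.\tag{8}$$

If $k=1$, then $L_1\ge L_2$ gives $z_1\ge c_1$, and so $U_1\le d\rho-B\rho\eta=0$.

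Now let $k\ge2$. From $L_k\ge L_1$ we get $z_1\le\sum_{j<k}c_j$, so $d\rho z_1^{d-1}\le1/2$ by (7). From $L_k\ge L_{k-1}$ we get $z_{k-1}\le c_{k-1}$, and therefore $D_k\le c_k-z_k$. If $k<K$, then $L_k\ge L_{k+1}$ gives $D_k\le0$. If $k=K$, then $BD_K\le Bc_K\le1/6$. This proves (8).

The functions $U_k$ and $L_k-L_j$ are continuous in $(\rho,z_1,\dots,z_K)$ on the compact set $[0,(4d)^{-1/d}]\times[0,1]^K$, and the proof of (8) is valid throughout this set. So there are constants $M,\epsilon>0$, depending only on $d$, such that $U_k\le M$ everywhere and $U_k\le3/4$ wherever $L_k\ge\max_jL_j-\epsilon$.

Finally, we smooth the maximum. For $\theta>0$, let

$$L=\frac1\theta\ln\sum_{k=1}^Ke^{\theta L_k},\qquad w_k=\frac{e^{\theta L_k}}{\sum_je^{\theta L_j}}.$$

The difference $L-|x|/s$ is bounded. As a function of $(L_1,\dots,L_K)$, $L$ has gradient $w$, and its second derivative in a direction $v$ is at most $\theta\max_kv_k^2$. Arrivals and departures occur at total rate at most $2s$, and each changes every $L_k$ by at most $1/s$. Taylor's formula gives $\mathcal AL\le\sum_kw_kD_k+\theta/s$. With $H=BL$, we obtain

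$$a(N)+\mathcal AH\le\sum_kw_kU_k+\frac{B\theta}s\le\frac34+KMe^{-\theta\epsilon}+\frac{B\theta}s.$$

Choose $\theta$ large, and then $s$ large, so that the right side is at most $7/8$. Both choices depend only on $d$, and Lemma 3 completes the proof. ∎

### 5.3. Proof of Theorem 3

Server $1$ receives jobs at a rate of at least about $d\rho z_1^{d-1}$, which is strictly convex in $z_1$ when $d\ge3$. Stability near $d^{-1/d}$ therefore requires $z_1$ to be almost constant. We show that the environment makes this impossible.

Suppose the theorem is false. Then there is a sequence $s\to\infty$ of stable systems whose traffic intensities $\rho_s$ converge to some $\rho\in[d^{-1/d},1]$. All expectations below refer to their stationary laws.

*Step 1: the busy fraction becomes constant.* Whenever server $1$ is sampled together with $d-1$ busy servers, it receives the job, whether or not it is idle. Flow balance at this server gives

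$$1\ge d\rho_s\,\mathbb Ez_1^{d-1}-O(1/s).$$

For $t\ge0$ and integers $m\ge2$,

$$t^m-1-m(t-1)=(t-1)^2\sum_{j=0}^{m-2}(m-1-j)t^j\ge(t-1)^2.$$

Take $m=d-1$ and $t=z_1/\rho_s$. Since $\mathbb Ez_1=\rho_s$, we get

$$1\ge d\rho_s^d+d\rho_s^{d-2}\operatorname{Var}z_1-O(1/s).$$

It follows that $\rho=d^{-1/d}$ and $\mathbb E|z_1-\rho|\to0$.

*Step 2: if a function vanishes, so does its drift.* Let $f$ and $F$ be fixed polynomials in $(z_1,z_2,z_3,\xi)$ such that $\mathcal Af-F\to0$ uniformly as $s\to\infty$. We claim that

$$\mathbb E|f|\to0\quad\Longrightarrow\quad\mathbb E|F|\to0.\tag{9}$$

The $z_k$ make jumps of size $1/s$ at total rate at most $2s$, and $\xi$ jumps at rate $1$. Hence $\mathcal AF$ is bounded uniformly in $s$. For fixed $t>0$, the transition semigroup therefore satisfies

$$P_tf-f=\int_0^tP_u\mathcal Af\,du=tF+O(t^2)+o(1),$$

uniformly in the state. By stationarity, $\mathbb E|P_tf|\le\mathbb E|f|$. Thus $\limsup_s\mathbb E|F|=O(t)$, and (9) follows on letting $t\downarrow0$.

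*Step 3: the third tail fraction must follow the environment.* Apply (9) with

$$f=z_1-\rho,\qquad F=\rho(1-z_1^d)-z_1+z_2.$$

Together with Step 1, this gives $\mathbb E|z_2-\rho^{d+1}|\to0$.

Up to a uniform $o(1)$, the rate per server at which jobs join queues of length at least two is $r_\xi(z_1,z_2)$, where

$$r_0=\rho z_2^d,\qquad r_1=\rho\big(z_1^d-(z_1-z_2)^d\big).$$

Samples containing server $1$ contribute only $O(1/s)$ to this rate. We may therefore apply (9) again, with

$$f=z_2-\rho^{d+1},\qquad F=\rho z_1^d-r_\xi(z_1,z_2)-z_2+z_3.$$

The result is $\mathbb E|z_3-\alpha_\xi|\to0$, where $\alpha_i:=r_i(\rho,\rho^{d+1})$. These two constants differ, since $\rho^d=1/d$ and

$$\alpha_1-\alpha_0=\rho^{d+1}\big(1-(1-1/d)^d-(1/d)^d\big)>0.$$

*Step 4: it cannot do so.* The variable $z_3$ does not move when $\xi$ changes. Hence

$$\mathcal A\big[(z_3-\alpha_\xi)^2\big]=2(z_3-\alpha_\xi)\,\mathcal Az_3+(z_3-\alpha_{1-\xi})^2-(z_3-\alpha_\xi)^2+O(1/s).$$

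The left side has mean zero by stationarity. Since $|\mathcal Az_3|\le1$, Step 3 shows that the mean of the right side tends to $(\alpha_1-\alpha_0)^2>0$. This contradiction proves the theorem. ∎

## 6. Summary

We examined the routing errors of [14] for a dispatcher that sees only a sample of fixed size $d$, with Poisson arrivals and identical exponential servers. In this setting the loss of capacity can persist as $s\to\infty$. For errors with a fixed rank distribution, recognizing idle servers replaces the limiting critical value by its $d$th root. For arbitrary errors and large $s$, the guaranteed capacity is at least $2/3$, and it equals $1-(\ln d+O(1))/d$. The case $d=3$ shows that the constant $2/3$ cannot be raised to $3^{-1/3}\approx0.693$.

We have not determined the exact worst case for $d\ge3$, and the proof of Theorem 3 gives no numerical value for $\delta_d$. We also leave open whether the root law holds for workload ranks or for general service times, where the coupling in Lemma 2 is not available.

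## Appendix A. Remaining Proofs

### A.1. Proof of Lemma 3

The function

$$W(x)=\frac12\sum_ix_i^2+\frac\beta2|x|^2+|x|\,h(x)$$

is bounded below. Each busy server receives jobs at rate at most $a(N)$ and completes them at rate $1$. The jump rates and $h$ are bounded, so for $|x|>s$,

$$\mathcal AW\le|x|\big(a(N)-1\big)+|x|\big(\beta(\lambda-N)+\mathcal Ah\big)+C_0\le-\delta|x|+C_0,$$

where $C_0$ does not depend on the state. After enlarging $C_0$, the final bound holds in the finitely many other states as well. Dynkin's formula gives

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|Q(t)|\,dt\le C_0/\delta.$$

The time-averaged laws are therefore tight, and any limit point is a stationary law. ∎

### A.2. Proof of Lemma 4

The root $\ell(\rho)$ increases with $\rho$. Each number $\ell_d$ in the table satisfies $\ell_d\ge\frac23(1-\ell_d^{\,d})$, so $\ell(\rho)\le\ell_d$ for $\rho\le2/3$. The function $\Phi$ is increasing in $\ell$. For $\ell\ge1/2$ it is also increasing in $\rho\in[0,2/3]$. Hence $\Phi(\rho,\ell(\rho))\le\Phi(2/3,\ell_d)$.

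| $d$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| $\ell_d$ | 0.5 | 0.555 | 0.59 | 0.62 | 0.64 | 2/3 |
| upper bound on $\Phi(2/3,\ell_d)$ | 0.889 | 0.974 | 0.971 | 0.968 | 0.907 | 0.956 |

In the last column, $\Phi(2/3,2/3)=\frac73\,d\,(2/3)^d$, which decreases in $d$ for $d\ge7$. ∎
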